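# Infinite-dimensional Event-triggered and Self-triggered Control with Non-compact Feedback and Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can a stabilizing state feedback for a linear system on a Hilbert space be implemented by an event/self-triggering mechanism with a positive minimum inter-event time, and how large a Lipschitz perturbation can the implementation tolerate? Wakaiki and Sano treated compact feedback operators and sufficiently small Lipschitz constants. Here the feedback operator is only bounded. For a bounded control operator, we prove that an exponentially stable implementation, with inter-event times bounded above and away from zero, exists if and only if the open-loop resolvent is bounded outside a disc in the closed right half-plane. Our mechanism uses a logarithmic clock with restarts. It can be tuned to any Lipschitz constant below the smaller of two explicit resolvent radii. One radius cannot be reached by any such implementation, and the other cannot be reached if the stability constants are to be uniform under fast sampling. We then extend the stability theorem and the first obstruction to a class of unbounded control operators. This class contains all admissible control operators and the case of an analytic semigroup with compact feedback.

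*Keywords:* Event-triggered control, infinite-dimensional systems, Lipschitz perturbations, self-triggered control, stability radius.

## 1. Introduction

This paper concerns the sample-and-hold implementation of a given feedback law for an infinite-dimensional system. Logemann, Rebarber, and Townley [12] proved that fast periodic sampling preserves exponential stability if the feedback operator is compact and either the control operator is bounded or the semigroup is analytic. For general feedback operators, stability can be lost [12, 15]. Event/self-triggering mechanisms, developed for finite-dimensional systems in works such as [16, 20], choose the transmission times from the state. An event-triggering mechanism may read the current state, whereas a self-triggering mechanism uses only transmitted data. In both cases, one needs a positive lower bound on the inter-event times.

Let $X$ and $U$ be complex Hilbert spaces. We study the system
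$$
\dot x(t)=Ax(t)+BFx(t_k)+\phi(x(t)),\quad t_k\le t<t_{k+1};\qquad x(0)=x^0\in X, \tag{1.1}
$$
where $0=t_0<t_1<\cdots\to\infty$. The operator $A$ generates a strongly continuous semigroup $T(t)$ on $X$, $B\in\mathcal B(U,X_{-1})$, and $F\in\mathcal B(X,U)$. The control operator is *bounded* if $B\in\mathcal B(U,X)$. The unknown perturbation $\phi$ belongs to the class $\mathrm{Lip}(L)$ of maps on $X$ such that
$$
\phi(0)=0,\qquad \|\phi(\xi_1)-\phi(\xi_2)\|\le L\|\xi_1-\xi_2\|\quad\forall \xi_1,\xi_2\in X.
$$

Building on their linear theory [18], Wakaiki and Sano [19] assumed that $F$ is compact and exponentially stabilizing. They constructed mechanisms that have a positive minimum inter-event time and stabilize (1.1) for all sufficiently small $L$. Their Theorems 2.7 and 2.9 concern bounded $B$, and their Theorem 4.7 concerns unbounded $B$ and analytic $T(t)$. Katz and Mironchenko [10] treated input nonlinearities with a small sector bound, again for compact $F$.

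Two recent papers dispense with compactness for linear systems with bounded $B$. Baudouin and Ervedoza [3] exclude the accumulation of events for skew-adjoint $A$ and initial states in $\operatorname{dom}(A)$, without a uniform lower bound on inter-event times. Baloul, Baudouin, Ervedoza, Liard, and Lissy [2] allow general generators and observer-based feedback. They obtain a uniform lower bound when the free dynamics of the monitored signal have a bounded generator. They also exhibit a system for which no rule combines such a bound with bounded trajectories. The different problem in which the feedback may be redesigned for sampled measurements is studied in [11].

Our objective is to replace both the compactness of $F$ and the smallness of $L$ by exact conditions. Let $A_{BF}$ be the part of $A+BF$ in $X$. For an operator $G$, put $m(\lambda,G):=\|(\lambda-G)^{-1}\|^{-1}$ on the resolvent set and $m(\lambda,G):=0$ on the spectrum. For $\gamma\ge0$, define
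$$
r_F(\gamma):=\inf_{\operatorname{Re}\lambda\ge-\gamma}m(\lambda,A_{BF}),\qquad
r_\infty(\gamma):=\liminf_{\substack{|\lambda|\to\infty\\ \operatorname{Re}\lambda\ge-\gamma}}m(\lambda,A)\in[0,\infty].
$$
The number $r_F(0)$ is the complex stability radius of the continuous-time loop [8, 14]. The radius $r_\infty$ does not involve $B$ or $F$. High-frequency resolvent bounds of this kind were studied by Blake [4]. Our condition is
$$
0\le L<\min\{r_F(\gamma),\,r_\infty(\gamma)\}. \tag{1.2}
$$

We first take $B$ bounded and $F$ arbitrary, and prove the following.

- Under (1.2), an explicit mechanism has a uniform positive minimum inter-event time and gives a decay rate larger than $\gamma$ for all $\phi\in\mathrm{Lip}(L)$ (Theorem 2.6). There is also a self-triggering rule $t_{k+1}=t_k+\tau(x(t_k))$ with these properties (Corollary 2.9).
- If $L\ge r_\infty(\gamma)$, then one linear perturbation rules out such a decay rate for generic initial states, for every choice of inter-event times bounded above and away from zero. The inequality $L<r_F(\gamma)$ is necessary if the stability constants are to be uniform as the maximal inter-event time tends to zero (Theorem 2.10).
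- For compact $F$, condition (1.2) reduces to $L<r_F(\gamma)$. The resulting margin $r_F(0)$ is never smaller than that of [19, Theorem 2.7], and it can be larger by an arbitrary factor (Remark 2.7).

The mechanism performs the relative-error test of periodic event-triggered control [7, 19], but at the times
$$
s_i=\eta\log(1+i),\qquad i\in\mathbb N_0, \tag{1.3}
$$
and it restarts this clock when the state has decreased enough. To analyze it, we split the state into two parts. The first part is rough in time but decays by itself, because $L<r_\infty(\gamma)$. After $i$ updates, the second part is Lipschitz in time with a constant of order $i+1$. The next step has length at most $\eta/(i+1)$, so the sampling error of this part is of order $\eta$. Since the harmonic series diverges, finitely many steps cover any finite horizon.

Splittings into a decaying part and a regular part are classical in the theory of dissipative systems [6]. Decreasing sampling periods were used in [9] to find a stabilizing period adaptively in finite dimensions. Here a stabilizing period need not exist: we give a system that satisfies (1.2) and is unstable under periodic sampling with *every* period. The price is a very small lower bound on inter-event times, and the same example shows that very unequal steps cannot be avoided under fast sampling.

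For unbounded $B$, we assume that $\|(\lambda-A)^{-1}BF\|\to0$ uniformly as $\operatorname{Re}\lambda\to\infty$. With a different clock, (1.2) remains sufficient and $L<r_\infty(\gamma)$ remains necessary (Theorem 4.6). This covers the setting of [19, Theorem 4.7]. It also covers every admissible $B$, with neither analyticity nor compactness.

Section 2 treats bounded control operators, and Section 3 presents the example. Section 4 treats unbounded control operators.

### Notation

We write $\mathbb N_0:=\mathbb N\cup\{0\}$, $\mathcal B(X,Y)$ for the bounded linear operators from $X$ to $Y$, $\varrho(G)$ for the resolvent set of $G$, and $R(\lambda,G):=(\lambda-G)^{-1}$. The extrapolation space associated with $T(t)$ is $X_{-1}$, and the extensions of $A$ and $T(t)$ to it keep their symbols [5, 17]. Inner products are linear in the first argument. Throughout,
$$
K:=BF,\qquad M:=\sup_{0\le t\le1}\|T(t)\|.
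$$
The letter $C$ denotes a constant that may change from line to line. It never depends on $\phi$, on $x^0$, on the clock and threshold of the mechanism, or on the time horizon $H$. A constant $C_H$ may additionally depend on $H$.

We use two standard results on Hilbert spaces. By the Gearhart–Prüss theorem, a semigroup is exponentially stable if the resolvent of its generator exists and is bounded on the right half-plane [5, Theorem V.1.11]. By the Plancherel and Paley–Wiener theorems, the Laplace transform is, up to normalization, unitary from $L^2([0,\infty),X)$ onto the Hardy space of that half-plane [1, Section 1.8].

## 2. Event/self-triggering mechanisms for bounded control

We first prove estimates that split the state into a decaying part and a regular part. Next we define the mechanism and establish stability. Finally, we show that the conditions are necessary. Everything up to and including Lemma 2.5 holds for $B\in\mathcal B(U,X_{-1})$ and will be used again in Section 4.

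### 2.1. Plant dynamics and preliminary estimates

For $\mu\in\varrho(A)$,
$$
S_t:=\int_0^tT(s)K\,ds=\Big(\mu\int_0^tT(s)\,ds-T(t)+I\Big)R(\mu,A)K
$$
is a strongly continuous family in $\mathcal B(X)$. Put
$$
\sigma(h):=h+\sup_{0\le t\le h}\|S_t\|.
$$
Let $v(t):=x(t_k)$ for $t\in[t_k,t_{k+1})$. We interpret (1.1), and all evolution equations below, in the mild sense:
$$
x(t)=T(t)x^0+\int_0^tT(t-s)\big(Kv(s)+\phi(x(s))\big)\,ds .
$$
A step function $v$ contributes a continuous $X$-valued term. Hence the usual contraction argument [13, Section 6.1], applied interval by interval, gives a unique continuous solution.

Suppose that $\dot g=Ag+K\xi+d$ on $[s,t]$, where $t-s\le h\le1$, $\xi\in X$ is constant, and $\|d\|\le L\|g\|$ pointwise. Gronwall's inequality gives
$$
\|g(t)\|\le e^{ML}\big(M\|g(s)\|+\sigma(h)\|\xi\|\big). \tag{2.1}
$$

**Definition 2.1 (Stability with margin and rate).** The system (1.1) with a given mechanism is *$(L,\gamma)$-stable* if there exist $\Gamma\ge1$ and $\gamma'>\gamma$ such that
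$$
\|x(t)\|\le\Gamma e^{-\gamma't}\|x^0\|\qquad\forall t\ge0 \tag{2.2}
$$
for all $x^0\in X$ and all $\phi\in\mathrm{Lip}(L)$.

The Neumann series shows that $m(\cdot,G)$ is Lipschitz with constant one. This has two consequences. First, by the intermediate value theorem,
$$
\inf_{\Omega}m(\cdot,G)=\inf_{\Omega\cap\varrho(G)}m(\cdot,G)\quad\text{if $\Omega$ is connected and meets }\varrho(G). \tag{2.3}
$$
Second, under (1.2) we can fix $\beta>\gamma$ and $\rho>0$ with $\rho L<1$ such that
$$
\|R(\lambda,A_{BF})\|\le\rho\quad\text{if }\operatorname{Re}\lambda\ge-\beta, \tag{2.4}
$$
$$
\|R(\lambda,A)\|\le\rho\quad\text{if $\operatorname{Re}\lambda\ge-\beta$ and $|\lambda|$ is sufficiently large}. \tag{2.5}
$$

The first lemma is the small-gain argument underlying the theory of stability radii [8, 14].

**Lemma 2.2.** *Let $G$ generate a strongly continuous semigroup on a Hilbert space, and let $P$ be an orthogonal projection. Assume that $R(\lambda,G)$ exists and is bounded on $\operatorname{Re}\lambda\ge0$, and that $\|PR(\lambda,G)P\|\le\rho$ there, where $\rho L<1$. If $d$ and $f$ are piecewise continuous and*
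$$
\dot g=Gg+Pd+f,\qquad \|d\|\le L\|Pg\|,
$$
*then $\|g(t)\|\le C\big(\|g(0)\|+\int_0^t\|f(s)\|\,ds\big)$ for all $t\ge0$.*

*Proof.* The semigroup is exponentially stable by the Gearhart–Prüss theorem. Plancherel's theorem and Young's inequality give
$$
\|Pg\|_{L^2(0,t)}\le\rho L\|Pg\|_{L^2(0,t)}+C\big(\|g(0)\|+\|f\|_{L^1(0,t)}\big).
$$
Thus $\|d\|_{L^2(0,t)}\le C(\|g(0)\|+\|f\|_{L^1(0,t)})$. Insert this in the variation-of-constants formula and use the Cauchy–Schwarz inequality. ∎

The operator $A$ may be unstable at low frequencies. The next lemma uses an auxiliary filter $z$ to transfer these frequencies to the regular part of the state. The filter appears only in the analysis.

**Lemma 2.3.** *Assume (2.5) with $\rho L<1$. There is $a>0$ such that, for every solution $x$ of (1.1) with $\phi\in\mathrm{Lip}(L)$, the solution of*
$$
\begin{aligned}
\dot y&=Ay+\phi(x)-\phi(x-y)-az,& y(0)&=x^0,\\
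\dot z&=ay-(a+\beta)z,& z(0)&=0
\end{aligned}
$$
*satisfies*
$$
\|y(t)\|+\|z(t)\|+\|\dot z(t)\|\le Ce^{-\beta t}\|x^0\|\qquad\forall t\ge0. \tag{2.6}
$$
*The difference $w:=x-y$ satisfies*
$$
\dot w=Aw+Kv+\phi(w)+az,\qquad w(0)=0. \tag{2.7}
$$

*Proof.* The nonlinearity in the auxiliary system is globally Lipschitz in $y$, so the system has a unique global solution. Subtraction gives (2.7).

Let $P$ be the projection of $X\times X$ onto its first component. The function $g(t):=e^{\beta t}(y(t),z(t))$ solves $\dot g=Gg+Pd$, where $\|d\|\le L\|Pg\|$ and
$$
G:=\begin{bmatrix}A+\beta&-a\\ a&-a\end{bmatrix}.
$$
For $\operatorname{Re}\lambda\ge0$, the equation $(\lambda-G)(\xi_1,\xi_2)=(f_1,f_2)$ is equivalent to
$$
(\psi(\lambda)-\beta-A)\xi_1=f_1-\frac{af_2}{\lambda+a},\qquad
\xi_2=\frac{f_2+a\xi_1}{\lambda+a},
$$
where
$$
\psi(\lambda):=\lambda+\frac{a^2}{\lambda+a}
=\frac{(\lambda-\lambda_+)(\lambda-\lambda_-)}{\lambda+a},\qquad \lambda_\pm:=ae^{\pm2\pi \mathrm i/3}.
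$$
We have $\operatorname{Re}\psi(\lambda)\ge0$. Moreover, $|\lambda-\lambda_\pm|\ge a/2$ and $|\lambda+a|\le|\lambda-\lambda_-|+a\le3|\lambda-\lambda_-|$. Hence $|\psi(\lambda)|\ge a/6$.

For large $a$, (2.5) therefore gives $\|R(\psi(\lambda)-\beta,A)\|\le\rho$ on the whole closed right half-plane. It follows that $R(\lambda,G)$ exists and is bounded there, and that $\|PR(\lambda,G)P\|\le\rho$. Lemma 2.2 yields the bounds for $y$ and $z$. The equation for $z$ then yields the bound for $\dot z$. ∎

The regularity of $w$ follows by comparing it with its time translates, as in [13, Theorem 6.1.6]. What matters here is the linear dependence on the number of updates.

For later use in Corollary 2.9, we allow $\phi$ to be replaced by another element of $\mathrm{Lip}(L)$ at isolated times. Neither (2.1) nor the proof of Lemma 2.3 is affected by such switching.

**Lemma 2.4.** *Let $0<t\le H$. Suppose that $[0,t)$ is divided into $k$ intervals, on each of which $v$ and $\phi$ do not change. Let $z$ be continuously differentiable with $z(0)=0$, and assume that $\|v\|,\|\dot z\|\le b$ on $[0,t)$. Then the solution of (2.7) satisfies*
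$$
\|w(t)-w(t-h)\|\le C_H\,k\,b\,\sigma(h)\qquad\forall h\in[0,t].
$$

*Proof.* Extend $v$, $z$, and $w$ by zero to negative times, and extend $\phi$ by its first value. Put $\Delta(s):=\|w(s)-w(s-h)\|$. The difference $w(s)-w(s-h)$ is the convolution of $T$ with the corresponding difference of $Kv+\phi(w)+az$. We estimate the three terms for $s\le t$.

On $[0,t)$, the function $v-v(\cdot-h)$ is a sum of $k$ functions $c_j\mathbf 1_{[b_j,b_j+h)}$ with $\|c_j\|\le2b$. Each contributes a vector $T(t')S_{h'}c_j$ with $t'\le H$ and $h'\le h$. Their total is at most $C_Hkb\sigma(h)$. The term $az$ contributes at most $C_Hbh$.

Suppose first that $\phi$ does not switch. Then the nonlinear terms differ by at most $L\Delta$, so
$$
\Delta(s)\le C_Hkb\sigma(h)+C_H\int_0^s\Delta(r)\,dr, \tag{2.8}
$$
and Gronwall's inequality gives the assertion.

If $\phi$ switches, the same comparison holds outside a set of measure at most $kh$. That set adds at most $C_Hkh\sup_{[0,t]}\|w\|$ to the right-hand side of (2.8), so it remains to bound $h\sup_{[0,t]}\|w\|$. We use switching only for bounded $B$, and the lemma is asserted with switching only in that case. Gronwall's inequality applied to (2.7) then gives $\sup_{[0,t]}\|w\|\le C_Hb$, and (2.8) holds again. ∎

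### 2.2. Event-triggering mechanism employing a logarithmic clock

A *clock* is a sequence $0=s_0<s_1<\cdots\to\infty$. Fix a clock, a threshold $\varepsilon\ge0$, and a rate $\gamma\ge0$. The mechanism works in *rounds*. Each round begins with a transmission, and the first begins at time $0$.

In a round that began at $\bar t$, the state is read at the *ticks* $t=\bar t+s_i$, $i\ge1$. Let $t_k$ be the last transmission time before the tick $t$.

- **(R)** If $\|x(t)\|\le\frac12e^{-\gamma s_i}\|x(\bar t)\|$, then transmit and begin a new round at $t$.
- **(E)** Otherwise, transmit if and only if $\|x(t)-x(t_k)\|\ge\varepsilon\|x(t_k)\|$.

For $\varepsilon=0$, every tick is a transmission time. The next transmission time is then determined by transmitted data, so the mechanism is self-triggered.

A *free round* is a trajectory that starts at time $0$ and is generated by (E) alone, without restarts. In a free round, write $g_*(t):=g(s_i)$ for $t\in[s_i,s_{i+1})$ and any function $g$. Rule (E) and the splitting $x=y+w$ give
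$$
\|v-x_*\|\le\varepsilon\|v\|,\qquad v-w=y_*+(v-x_*)+(w_*-w). \tag{2.9}
$$

**Lemma 2.5.** *Suppose that every free round satisfies $\|x(t)\|\le\Gamma_0e^{-\gamma t}\|x^0\|$ on $[0,H]$ and meets the inequality in (R) at some tick in $(0,H]$. Then the inter-event times of (R), (E) lie in $[\theta,H]$, where*
$$
\theta:=\min\{s_i-s_{i-1}:0<s_i\le H\}>0,
$$
*and (2.2) holds with $\Gamma=2\Gamma_0$ and $\gamma'=\gamma+(\log2)/H$.*

*Proof.* Up to a time shift, each round coincides with a free round until it ends. Hence it lasts at most $H$, which proves the first assertion.

Number the rounds from $n=0$. Round $n$ begins at a time $\bar t_n$ with $\|x(\bar t_n)\|\le2^{-n}e^{-\gamma\bar t_n}\|x^0\|$. For $t$ in this round, $\|x(t)\|\le\Gamma_02^{-n}e^{-\gamma t}\|x^0\|$ and $t\le(n+1)H$. Thus $2^{-n}\le2\cdot2^{-t/H}$, and (2.2) follows. ∎

We can now state the main result.

**Theorem 2.6.** *Let $B\in\mathcal B(U,X)$, $F\in\mathcal B(X,U)$, and $\gamma\ge0$, and assume (1.2). There exist $H,\varepsilon^*>0$ and $\eta^*\in(0,1]$ such that the following hold for the mechanism (R), (E) with the clock (1.3), whenever $\eta\in(0,\eta^*]$ and $\varepsilon\in[0,\varepsilon^*]$.*

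*a) For every $x^0\in X$ and $\phi\in\mathrm{Lip}(L)$,*
$$
\eta e^{-H/\eta}\le t_{k+1}-t_k\le H\qquad\forall k\in\mathbb N_0.
$$
*If $\varepsilon=0$, then also $t_{k+1}-t_k\le\eta$.*

*b) The system (1.1) is $(L,\gamma)$-stable, with constants $\Gamma,\gamma'$ independent of $\eta$ and $\varepsilon$.*

*Both statements remain true if $\phi$ switches within $\mathrm{Lip}(L)$ at the ticks.*

*Proof.* We estimate the sampling error of $w$ in a free round, then estimate $w$ itself, and finally choose the parameters.

1. Let $\eta\le1$ and $H\ge2$. Since $K$ is bounded and $\|v(t)\|\le\sup_{s\le t}\|x(s)\|$, Gronwall's inequality gives
$$
\|x(t)\|+\|v(t)\|\le C_H\|x^0\|\qquad\forall t\in[0,H].
$$
Let $t\in[s_i,s_{i+1})$ with $0<t\le H$. Apply Lemma 2.4 with $k=i+1$ and
$$
h=t-s_i\le\eta\log\Big(1+\frac1{i+1}\Big)\le\frac{\eta}{i+1}.
$$
By (2.6), we may take $b=C_H\|x^0\|$. Since $\sigma(h)\le(1+M\|K\|)h$, we obtain
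$$
\|w(t)-w_*(t)\|\le C_H\eta\|x^0\|\qquad\forall t\in[0,H].
$$
The steps of the clock are at most one. Hence (2.6) and (2.9) yield
$$
\|v(t)-w(t)\|\le\big(Ce^{-\beta t}+C_H(\eta+\varepsilon)\big)\|x^0\|\qquad\forall t\in[0,H]. \tag{2.10}
$$

2. Rewrite (2.7) as
$$
\dot w=A_{BF}w+\phi(w)+f,\qquad f:=az+K(v-w).
$$
By (2.4), Lemma 2.2 applies to $e^{\beta t}w(t)$ with $G=A_{BF}+\beta$ and $P=I$. Thus
$$
e^{\beta t}\|w(t)\|\le C\int_0^te^{\beta s}\|f(s)\|\,ds. \tag{2.11}
$$
Combining (2.6), (2.10), and (2.11), we find
$$
\|x(t)\|\le\big(C_0(1+t)+C_H(\eta+\varepsilon)\big)e^{-\beta t}\|x^0\|\qquad\forall t\in[0,H], \tag{2.12}
$$
where $C_0$ does not depend on $H$.

3. Choose $H\ge2$ such that
$$
\big(C_0(1+H)+1\big)e^{-(\beta-\gamma)(H-1)}\le\tfrac12.
$$
Then choose $\eta^*$ and $\varepsilon^*$ such that $C_H(\eta^*+\varepsilon^*)\le1$ in (2.12). The interval $[H-1,H]$ contains a tick, and the inequality in (R) holds at that tick. Lemma 2.5 applies with $\Gamma_0=C_0(1+H)+1$. Finally,
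$$
\eta\ge s_i-s_{i-1}\ge\frac{\eta}{1+i}=\eta e^{-s_i/\eta},
$$
which gives the bounds in a). ∎

**Remark 2.7 (Compact feedback).** Let $B$ be bounded, $F$ compact, and $r_F(\gamma)>0$. On $\operatorname{Re}\lambda\ge-\gamma$, the resolvent $R(\lambda,A_{BF})$ is bounded and tends strongly to zero as $|\lambda|\to\infty$. Hence $\|R(\lambda,A_{BF})K\|\to0$. At points of $\varrho(A)$ in this half-plane, the resolvent identity gives
$$
m(\lambda,A)\ge\big(1-\|R(\lambda,A_{BF})K\|\big)\,r_F(\gamma).
$$
By (2.3), $r_\infty(\gamma)\ge r_F(\gamma)$, so (1.2) reduces to $L<r_F(\gamma)$.

The condition in [19, Theorem 2.7] requires $L<\omega/N$, where $\|e^{tA_{BF}}\|\le Ne^{-\omega t}$. The Laplace transform shows that $\omega/N\le r_F(0)$. The gap can be arbitrarily large. For $n\in\mathbb N$ and
$$
A_{BF}=(-1)\oplus\begin{bmatrix}-n&n^2\\0&-n\end{bmatrix},
$$
we have $r_F(0)\ge1/2$, whereas $\omega\le1$ and $N\ge n/e$.

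**Remark 2.8 (Individual perturbations).** The inequality $L<r_F(\gamma)$ was used only for (2.11). For one fixed $\phi\in\mathrm{Lip}(L)$, it can be replaced by the assumption that all solutions of $\dot x=A_{BF}x+\phi(x)$ satisfy (2.2). Indeed, take $\beta\in(\gamma,\gamma')$ satisfying (2.5), and take $\ell>0$ with $\Gamma e^{-\gamma'\ell}\le e^{-\beta\ell}$. Comparison with the unforced solution gives
$$
\|w((n+1)\ell)\|\le e^{-\beta\ell}\|w(n\ell)\|+C\int_{n\ell}^{(n+1)\ell}\|f(s)\|\,ds.
$$
At intermediate times, the same comparison holds with $\Gamma$ in place of $e^{-\beta\ell}$. Iteration proves (2.11). If $T(t)$ is analytic, then $r_\infty(\gamma)=\infty$, and no restriction on the size of $L$ remains.

### 2.3. Self-triggering mechanism without memory

For $\varepsilon=0$, the mechanism stores the counter $i$ and the number $\|x(\bar t)\|$. A dynamic-programming argument removes this memory, at the cost of an explicit formula.

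**Corollary 2.9.** *Under the assumptions of Theorem 2.6, for every $\tau_{\max}>0$ there exist $\theta>0$ and a function $\tau:X\to[\theta,\tau_{\max}]$ such that (1.1) with*
$$
t_{k+1}=t_k+\tau(x(t_k))
$$
*is $(L,\gamma)$-stable. The constants in (2.2) can be chosen independently of $\tau_{\max}$.*

*Proof.* Take $\Gamma,\gamma'$ from Theorem 2.6, and put $\eta:=\min\{\eta^*,\tau_{\max}\}$ and $\theta:=\eta e^{-H/\eta}$. A *strategy* assigns a next inter-event time in $[\theta,\eta]$ to every finite list of transmitted states. Its *cost* at $\xi$ is the supremum of $e^{\gamma't}\|x(t)\|$ over $t\ge0$ and over all sequences $\phi_0,\phi_1,\ldots$ in $\mathrm{Lip}(L)$, where $x^0=\xi$ and $\phi_k$ acts on $[t_k,t_{k+1})$. Let $V(\xi)$ be the infimum of the costs. Theorem 2.6 with $\varepsilon=0$ gives
$$
\|\xi\|\le V(\xi)\le\Gamma\|\xi\|.
$$

Fix $\gamma_1\in(\gamma,\gamma')$ and put $c:=e^{(\gamma'-\gamma_1)\theta}>1$. For each $\xi$, choose a strategy of cost at most $cV(\xi)$, and let $\tau(\xi)$ be its first step. Whatever $\phi_0$ is, the remainder of this strategy is a strategy for the initial state $x(\tau(\xi))$. Therefore,
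$$
V\big(x(\tau(\xi))\big)\le ce^{-\gamma'\tau(\xi)}V(\xi)\le e^{-\gamma_1\tau(\xi)}V(\xi),
$$
and $\|x(t)\|\le ce^{-\gamma_1t}V(\xi)$ for $t\le\tau(\xi)$. Iteration gives $\|x(t)\|\le c\Gamma e^{-\gamma_1t}\|x^0\|$. Since $\theta\le1$, we have $c\le e^{\gamma'-\gamma_1}$. ∎

### 2.4. Necessity of the conditions

The next theorem places no restriction on how the transmission times are selected. They may depend on the initial state and on the perturbation.

**Theorem 2.10.** *Let $B\in\mathcal B(U,X)$, $F\in\mathcal B(X,U)$, and $L,\gamma\ge0$.*

*a) Suppose that $L\ge r_\infty(\gamma)$. There exist $D\in\mathcal B(X)$ with $\|D\|\le L$ and a meagre set $E\subset X$ with the following property. If $\phi=D$, $x^0\notin E$, and*
$$
0<\inf_k(t_{k+1}-t_k)\le\sup_k(t_{k+1}-t_k)<\infty, \tag{2.13}
$$
*then $\sup_{t\ge0}e^{\gamma't}\|x(t)\|=\infty$ for every $\gamma'>\gamma$.*

*b) Let $\Gamma\ge1$ and $\gamma'>\gamma$. Suppose that, for every $\tau_{\max}>0$, every linear $\phi\in\mathrm{Lip}(L)$, and every $x^0$, some sequence with inter-event times at most $\tau_{\max}$ gives (2.2). Then*
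$$
r_F(\gamma)\ge L+\frac{\gamma'-\gamma}{\Gamma}.
$$

*Proof.* Suppose that $\phi=D$ is linear, the inter-event times are bounded above, and $x$ decays at a rate larger than $\gamma$. The Laplace transforms $\hat x$ and $\hat v$ then converge absolutely on $\operatorname{Re}\lambda\ge-\gamma$. Testing (1.1) against $p\in\operatorname{dom}(A^*)$ gives
$$
\langle x^0,p\rangle=\big\langle\hat x(\lambda),(\bar\lambda-A^*-D^*)p\big\rangle-\big\langle\hat v(\lambda),K^*p\big\rangle. \tag{2.14}
$$

a) We first construct $D$. The sets $\{\operatorname{Re}\lambda\ge-\gamma,\ |\lambda|\ge r\}$ are connected and meet $\varrho(A)$. Also, $R(\lambda,A)$ and its adjoint have the same norm. By (2.3), there are $\lambda_n$ with $\operatorname{Re}\lambda_n\ge-\gamma$ and $|\lambda_n|\to\infty$, and unit vectors $p_n\in\operatorname{dom}(A^*)$, such that
$$
q_n:=(\bar\lambda_n-A^*)p_n\quad\text{satisfies}\quad\limsup_{n\to\infty}\|q_n\|\le L.
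$$
For $\xi\in\operatorname{dom}(A)$, the sequence $\lambda_n\langle\xi,p_n\rangle=\langle\xi,q_n\rangle+\langle A\xi,p_n\rangle$ is bounded. Hence $p_n\rightharpoonup0$. Passing to a subsequence, let $q_n\rightharpoonup q$.

Fix $c$ such that $c-\gamma$ exceeds the growth bound of $T(t)$. Then $\zeta_n:=R(\bar\lambda_n+c,A^*)q\to0$, and
$$
(\bar\lambda_n-A^*)(p_n-\zeta_n)=q_n-q+c\zeta_n,\qquad
\|q_n-q\|^2=\|q_n\|^2-\|q\|^2+o(1).
$$
Replace $p_n$ by the normalization of $p_n-\zeta_n$ and pass to a subsequence. We may thus assume that $p_n\rightharpoonup0$, $q_n\rightharpoonup0$, and $\|q_n\|\to\ell\le L$.

If $\ell=0$, put $D:=0$. Otherwise, the Gram–Schmidt process along a further subsequence yields orthonormal sequences $\{e_n\}$ and $\{f_n\}$ with $p_n-e_n\to0$ and $q_n-\ell f_n\to0$. Put $D:=\ell\sum_n\langle\cdot,f_n\rangle e_n$. In both cases,
$$
\|D\|\le L,\qquad q_n-D^*p_n\to0.
$$

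For $N\in\mathbb N$, let $E_N$ be the set of $x^0$ for which some sequence with inter-event times in $[1/N,N]$ gives $\|x(t)\|\le Ne^{-(\gamma+1/N)t}$ for all $t\ge0$. For such a trajectory,
$$
\|\hat x(\lambda_n)\|\le N^2,\qquad
\|\hat v(\lambda_n)\|\le\frac{2}{|\lambda_n|}\sum_{k\ge0}e^{\gamma t_{k+1}}\|x(t_k)\|
\le\frac{2Ne^{\gamma N}}{|\lambda_n|}\sum_{k\ge0}e^{-k/N^2}.
$$
The vectors $K^*p_n$ are bounded. By (2.14),
$$
\lim_{n\to\infty}\sup_{x^0\in E_N}|\langle x^0,p_n\rangle|=0.
$$
Since $\|p_n\|=1$, the closure of $E_N$ contains no ball. The set $E:=\bigcup_NE_N$ has the required properties.

b) Let $\lambda\in\varrho(A_{BF})$ with $\operatorname{Re}\lambda\ge-\gamma$, and let $p\in\operatorname{dom}(A^*)$ be a unit vector. Put $q:=(\bar\lambda-A^*-K^*)p$, and let $q'$ be the point nearest to $q$ in the closed ball of radius $L$ about the origin. Take $D:=\langle\cdot,q'\rangle p$ and $x^0:=p$. Then (2.14) becomes
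$$
1=\langle\hat x(\lambda),q-q'\rangle+\langle\hat x(\lambda)-\hat v(\lambda),K^*p\rangle.
$$
For $\tau_{\max}\le1$ and $t\in[t_k,t_{k+1})$, the variation-of-constants formula and (2.1) give
$$
|\langle x(t)-v(t),K^*p\rangle|\le\Big(C\tau_{\max}+\sup_{0\le s\le\tau_{\max}}\|(T(s)^*-I)K^*p\|\Big)\|x(t_k)\|.
$$
By (2.2) and the strong continuity of $T(t)^*$, the term $\langle\hat x-\hat v,K^*p\rangle$ tends to zero as $\tau_{\max}\to0$. Hence $1\le\Gamma\|q-q'\|/(\gamma'-\gamma)$, that is,
$$
\|q\|\ge L+\frac{\gamma'-\gamma}{\Gamma}.
$$
Take the infimum over $p$ and $\lambda$, and use (2.3). ∎

**Corollary 2.11.** *Let $B\in\mathcal B(U,X)$ and $F\in\mathcal B(X,U)$.*

*a) For $L,\gamma\ge0$, the conclusion of Corollary 2.9 holds if and only if (1.2) holds.*

*b) If $A_{BF}$ generates an exponentially stable semigroup, then the following are equivalent:*

1. *For some $L>0$, a self-triggering mechanism with inter-event times in a fixed compact subinterval of $(0,\infty)$ makes (1.1) $(L,0)$-stable.*
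2. *For $\phi=0$, every initial state admits a sequence satisfying (2.13) under which the state decays exponentially.*
3. *For some $r>0$, the resolvent of $A$ exists and is bounded on $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\ge r\}$.*

*Proof.* Part a) follows from Corollary 2.9, Theorem 2.10, and Baire's theorem. In b), we have $r_F(0)>0$, and statement 3 says that $r_\infty(0)>0$. Thus 3 implies 1 by Corollary 2.9. Clearly 1 implies 2. Theorem 2.10 a) with $L=\gamma=0$ and Baire's theorem show that 2 implies 3. ∎

## 3. Example in bounded control case

This section shows that Theorem 2.6 applies to systems for which periodic sampling is unstable at every period.

### 3.1. Transport equation with an unstable mean

Let $X=U=L^2(\mathbb R/2\pi\mathbb Z)$, and let $P$ be the orthogonal projection onto the constants. For $\nu\ge3$, put
$$
A:=\partial_\xi-I+2P,\qquad B:=I,\qquad F:=\mathrm i\nu I-2P.
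$$
These operators are diagonal in the Fourier basis $\{e^{\mathrm in\xi}\}_{n\in\mathbb Z}$. The eigenvalues of $A$ are $1$ and $-1+\mathrm in$, $n\ne0$. Those of $A_{BF}$ are $-1+\mathrm i(n+\nu)$. Hence
$$
r_F(\gamma)=r_\infty(\gamma)=1-\gamma,\qquad 0\le\gamma<1.
$$
Theorem 2.6 applies whenever $L+\gamma<1$, and Theorem 2.10 a) shows that this range is exact.

Replacing $F$ by $F-cI$ with $c>0$ raises $r_F(0)$ to $1+c$ but leaves $r_\infty(0)=1$. Thus, for non-compact feedback, a positive minimum inter-event time can strictly reduce the tolerable Lipschitz constant.

### 3.2. Comparison with periodic and nearly periodic sampling

**Proposition 3.1.** *Let $F=\mathrm i\nu I-2P$ and $\phi=0$ in this example.*

*a) For every $h>0$, the system with $t_k=kh$ has an unbounded solution.*

*b) There is $\tau_0=\tau_0(\nu)>0$ with the following property. Let $0<\theta\le\tau\le\tau_0$ and $\tau/\theta\le e^{\nu/4}/7$. If no Fourier coefficient of $x^0$ vanishes, then $x(t)\not\to0$ for every sequence with inter-event times in $[\theta,\tau]$.*

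*Proof.* A step of length $h$ multiplies the $n$th Fourier coefficient $x_n$ by $\mu_n(h)$, where
$$
\mu_0(h)=e^h+(\mathrm i\nu-2)(e^h-1),\qquad
\mu_n(h)=e^{(\mathrm in-1)h}\Big(1+\mathrm i\nu\int_0^he^{(1-\mathrm in)s}\,ds\Big)\quad(n\neq0).
$$

a) If $h>1$, then $|\mu_0(h)|\ge\nu(e^h-1)>1$. If $h\le1$, take $n:=\lfloor\pi/h\rfloor$. Then $nh\in[\pi/2,\pi]$, so $1-\cos nh\ge2nh/\pi$. Consequently,
$$
|\mu_n(h)|\ge e^{-h}\Big(1+\nu\int_0^he^s\sin ns\,ds\Big)\ge e^{-h}\Big(1+\frac{2\nu h}{\pi}\Big)>1,
$$
because $e^h\le1+(e-1)h$ and $2\nu/\pi>e-1$.

b) Uniformly in $n\ge1$, as $h\downarrow0$,
$$
\log|\mu_n(h)|=-h+\nu\,\frac{1-\cos nh}{n}+O(h^2).
$$
Choose $\tau_0\le1/4$ so that the remainder is at least $-h$ for $h\le\tau_0$. Let $J$ be the set of integers in $[1/\tau,\lceil4/\theta\rceil]$, and let $h\in[\theta,\tau]$. In the identity
$$
\sum_{n\ge1}\frac{1-\cos nh}{n^2}=\frac{\pi h}{2}-\frac{h^2}{4},
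$$
the terms below $J$ contribute at most $h^2/(2\tau)\le h/2$. The terms above $J$ contribute at most $\theta/2\le h/2$. Hence the sum over $J$ is at least $h/2$. Moreover,
$$
\sum_{n\in J}\frac1n\le\tau+\log\frac{5\tau}{\theta}\le\log\frac{7\tau}{\theta}\le\frac\nu4.
$$
It follows that $\sum_{n\in J}n^{-1}\log|\mu_n(h)|\ge\nu h/2-2h\cdot\nu/4=0$. The positive finite product $\prod_{n\in J}|x_n(t_k)|^{1/n}$ is therefore nondecreasing in $k$. ∎

The event-triggering mechanisms of [19] include periodic sampling as the case of zero threshold. Part a) thus shows that compactness cannot simply be replaced by (1.2) in [19, Theorem 2.9].

The self-triggering mechanism of [19] updates no later than the time at which the predicted input error reaches $\varepsilon\|x(t_k)\|$. Since $\mu_n(\pi/n)\to-1$, it has no uniform minimum inter-event time in this example when $\varepsilon<2\nu$.

Part b) shows that every stabilizing mechanism with sufficiently short inter-event times must use a range of steps whose ratio is exponential in $\nu$.

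## 4. Event/self-triggering mechanism for unbounded control

We now let $B\in\mathcal B(U,X_{-1})$, and $\phi$ no longer switches. The proof of Theorem 2.6 does not carry over, because $K$ need not act on $X$ and $\sigma(h)$ need not be of order $h$. We first establish integral estimates that replace the pointwise ones. We then construct a clock adapted to $\sigma$.

### 4.1. Integral estimates

**Assumption 4.1.** The operators $B\in\mathcal B(U,X_{-1})$ and $F\in\mathcal B(X,U)$ satisfy
$$
\lim_{c\to\infty}\ \sup_{\operatorname{Re}\lambda\ge c}\|R(\lambda,A)BF\|_{\mathcal B(X)}=0.
$$

**Remark 4.2 (Systems covered).** If $B$ is $L^2$-admissible, then $\|R(\lambda,A)B\|\le C(\operatorname{Re}\lambda)^{-1/2}$ on a right half-plane [17, Proposition 4.4.6]. Hence Assumption 4.1 holds for every bounded $F$.

It also holds for every $B\in\mathcal B(U,X_{-1})$ if $T(t)$ is analytic and $F$ is compact. Indeed, for fixed $\mu\in\varrho(A)$,
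$$
R(\lambda,A)K=(\mu-A)R(\lambda,A)\,R(\mu,A)K.
$$
The operator $R(\mu,A)K$ is compact. On a right half-plane, $(\mu-A)R(\lambda,A)$ is uniformly bounded and tends strongly to zero as $|\lambda|\to\infty$. In this case $r_\infty(\gamma)=\infty$, so (1.2) reduces to $L<r_F(\gamma)$.

For small $\delta\in(0,1]$, put
$$
\kappa(\delta):=e\sup_{\operatorname{Re}\lambda\ge1/\delta}\|R(\lambda,A)K\|.
$$
This function is nondecreasing, and it tends to zero with $\delta$ under Assumption 4.1.

**Lemma 4.3.** *Under Assumption 4.1, for small $\delta$ and every step function $v$,*
$$
\Big\|\int_0^{\cdot}T(\cdot-s)Kv(s)\,ds\Big\|_{L^2(0,\delta)}\le\kappa(\delta)\|v\|_{L^2(0,\delta)}.
$$
*Moreover, $\sigma(\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* Extend $v$ by zero and apply Plancherel's theorem on the line $\operatorname{Re}\lambda=1/\delta$. Since $e^{-1}\le e^{-t/\delta}\le1$ on $[0,\delta]$, the inequality follows.

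For constant $v=\xi$, it bounds the $L^2(0,\delta)$ norm of $t\mapsto S_t\xi$. Taking this norm in $S_\delta\xi=S_t\xi+T(t)S_{\delta-t}\xi$ gives $\|S_\delta\|\le(1+M)\kappa(\delta)$. ∎

With $\beta$ as in (2.4) and (2.5), write
$$
|g|_I:=\Big(\int_Ie^{2\beta t}\|g(t)\|^2\,dt\Big)^{1/2}.
$$

**Lemma 4.4.** *Suppose that the steps of a clock are nonincreasing and at most $\delta\le1$. Let $\dot g=Ag+Kv+d$ on $I=[s_j,s_l]$, where $v$ is constant between ticks and $\|d\|\le L\|g\|$. Then*
$$
|g_*|_I\le C\big(e^{\beta s_j}\|g(s_j)\|+|g|_I+\sigma(\delta)|v|_I\big).
$$

*Proof.* Let $j<i<l$. Square (2.1) with $t=s_i$ and integrate over $s\in[s_{i-1},s_i]$. Since $s_{i+1}-s_i\le s_i-s_{i-1}\le1$, this gives
$$
|g_*|^2_{[s_i,s_{i+1}]}\le C\big(|g|^2_{[s_{i-1},s_i]}+\sigma(\delta)^2|v|^2_{[s_{i-1},s_i]}\big).
$$
Sum over $i$ and add the contribution of $[s_j,s_{j+1}]$. ∎

The next lemma replaces (2.11). It does not require $A_{BF}$ to generate a semigroup.

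**Lemma 4.5.** *Let Assumption 4.1 and (2.4) hold. If $v$ is a step function, $f$ is continuous, and $\dot w=Aw+Kv+f$ with $w(0)=0$, then*
$$
|w|_{[0,H]}\le\rho|f|_{[0,H]}+C|v-w|_{[0,H]}\qquad\forall H>0.
$$

*Proof.* Choose $c$ such that $c-\beta$ exceeds the growth bound of $T(t)$ and $\|R(\lambda+c,A)K\|\le1/2$ on the half-plane $\Pi:=\{\operatorname{Re}\lambda>-\beta\}$. The function
$$
W(\lambda):=\big(I+cR(\lambda,A_{BF})\big)\big(I-R(\lambda+c,A)K\big)^{-1}
$$
is bounded and analytic on $\Pi$. We claim that, for $\lambda\in\Pi$, $\xi\in X$, and $g\in X_{-1}$,
$$
(\lambda-A-K)\xi=g\quad\Longrightarrow\quad\xi=W(\lambda)R(\lambda+c,A)g. \tag{4.1}
$$
Indeed, $\zeta:=(I-R(\lambda+c,A)K)^{-1}R(\lambda+c,A)g\in X$ solves $(\lambda+c-A-K)\zeta=g$. Hence $(\lambda-A-K)(\xi-\zeta)=c\zeta\in X$, and so $\xi-\zeta=cR(\lambda,A_{BF})\zeta$. This proves (4.1). In particular, $W(\lambda)R(\lambda+c,A)=R(\lambda,A_{BF})$ on $X$.

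Let hats denote the Laplace transforms of the restrictions to $[0,H]$. In $X_{-1}$,
$$
(\lambda-A-K)\hat w=\hat f+K(\hat v-\hat w)-e^{-\lambda H}w(H).
$$
By (4.1),
$$
\hat w+e^{-\lambda H}W(\lambda)R(\lambda+c,A)w(H)
=R(\lambda,A_{BF})\hat f+W(\lambda)R(\lambda+c,A)K(\hat v-\hat w).
$$
The function $W(\lambda)R(\lambda+c,A)w(H)$ belongs to the Hardy space of $\Pi$. By the Paley–Wiener theorem, the second term on the left is the transform of a function supported in $[H,\infty)$. It is therefore orthogonal to $\hat w$ in that space. Hence the Hardy norm of $\hat w$ is at most that of the right-hand side, which proves the lemma. ∎

### 4.2. Event-triggering mechanism employing a piecewise uniform clock

**Theorem 4.6.** *Let Assumption 4.1 hold, and let $L,\gamma\ge0$.*

*a) If (1.2) holds, then there exist a clock and constants $\varepsilon^*,\theta,H>0$ with the following property. For every $\varepsilon\in[0,\varepsilon^*]$, the system (1.1) with the mechanism (R), (E) is $(L,\gamma)$-stable, and*
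$$
\theta\le t_{k+1}-t_k\le H
$$
*for all $k\in\mathbb N_0$, $x^0\in X$, and $\phi\in\mathrm{Lip}(L)$.*

*b) If $L\ge r_\infty(\gamma)$, then the conclusion of Theorem 2.10 a) holds.*

*Proof.* a) Let $H\ge2$ and $1/\delta$ be integers. Define the clock by dividing each interval $I_j:=[j\delta,(j+1)\delta]$ into $N_j$ equal steps, where $N_0\le N_1\le\cdots$. We shall choose first $\delta$ and $\varepsilon^*\le1/2$, then $H$, and finally the numbers $N_j$.

Consider a free round. The case $x^0=0$ is trivial. Rescaling the state preserves the mechanism and the class $\mathrm{Lip}(L)$, so we may assume that $\|x^0\|=1$. Write $|\cdot|:=|\cdot|_{[0,H]}$, and take $y,z,w$ from Lemma 2.3. By (2.6),
$$
|y|+|y_*|+|z|\le C\sqrt H.
$$

1. By (2.9), $|v|\le2|x_*|$. Lemma 4.4 gives $|x_*|\le C(1+|x|+\sigma(\delta)|v|)$. For small $\delta$, the last term can be absorbed, and we obtain
$$
|v|\le C\big(\sqrt H+|w|\big). \tag{4.2}
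$$

2. We next estimate $w-w_*$. For $j<H/\delta$, let $w_j$ solve (2.7) with the same $z$, but with $v$ replaced by $v\mathbf 1_{[0,j\delta)}$. The difference $g_j:=w-w_j$ vanishes at $j\delta$. On $I_j$, it satisfies
$$
\dot g_j=Ag_j+Kv+d,\qquad\|d\|\le L\|g_j\|.
$$
Lemma 4.3 gives
$$
\|g_j\|_{L^2(I_j)}\le\kappa(\delta)\|v\|_{L^2(I_j)}+ML\delta\|g_j\|_{L^2(I_j)}.
$$
If $ML\delta\le1/2$, then this inequality and Lemma 4.4 yield
$$
|g_j|_{I_j}+|(g_j)_*|_{I_j}\le C\big(\kappa(\delta)+\sigma(\delta)\big)|v|_{I_j}. \tag{4.3}
$$

The function $v\mathbf 1_{[0,j\delta)}$ has at most $1+N_0+\cdots+N_{j-1}$ intervals of constancy. By repeated use of (2.1), its supremum is bounded in terms of $N_0,\ldots,N_{j-1}$. The bound (2.6) on $\dot z$ does not depend on the clock. Lemma 2.4 therefore gives
$$
\|w_j(t)-(w_j)_*(t)\|\le C_j\,\sigma(\delta/N_j)\qquad\forall t\in I_j.
$$
Here $C_j$ depends on $H,N_0,\ldots,N_{j-1}$, but not on $N_j,N_{j+1},\ldots$, nor on $x^0$, $\phi$, or $\varepsilon$.

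For given $\delta$ and $H$, Lemma 4.3 allows us to choose the $N_j$ successively so that $C_j\sigma(\delta/N_j)\le e^{-\beta H}$ for $j<H/\delta$. For larger $j$, put $N_j:=N_{j-1}$. Summing the squares of (4.3) over $j$ and using the triangle inequality, we obtain
$$
|w-w_*|\le\sqrt H+C\big(\kappa(\delta)+\sigma(\delta)\big)|v|. \tag{4.4}
$$

3. Apply Lemma 4.5 with $f=\phi(w)+az$. By (2.9) and (4.4),
$$
(1-\rho L)|w|\le C\sqrt H+C\big(\varepsilon+\kappa(\delta)+\sigma(\delta)\big)|v|.
$$
The constants here and in (4.2) are independent of $H$, $\delta$, and the $N_j$. Hence we can fix $\delta$ and $\varepsilon^*$, independently of $H$, so small that $|v|\le C\sqrt H$. By (2.9), $|x_*|\le C_0\sqrt H$, where $C_0$ does not depend on $H$.

Since $H-1$ is a tick, some tick $s_i\in[H-1,H)$ satisfies
$$
\|x(s_i)\|\le C_0\sqrt H\,e^{-\beta(H-1)}.
$$
Choose $H$ so that the right-hand side is at most $\frac12e^{-\gamma H}$, and then choose the $N_j$ as in step 2. The inequality in (R) holds at $s_i$. The clock has finitely many ticks in $[0,H]$, so (2.1) bounds all free rounds with $\|x^0\|=1$ uniformly on this interval. Lemma 2.5 completes the proof of a).

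b) For $p\in\operatorname{dom}(A^*)$, define $K^*p\in X$ by
$$
\langle\xi,K^*p\rangle:=\big\langle R(\mu,A)K\xi,(\bar\mu-A^*)p\big\rangle,\qquad\xi\in X.
$$
This expression is the duality pairing between $X_{-1}$ and $\operatorname{dom}(A^*)$. It does not depend on $\mu\in\varrho(A)$, and (2.14) remains valid. The proof of Theorem 2.10 a) used the boundedness of $B$ only to bound $K^*p_n$. Taking $\mu=\lambda_n+c$ with $c$ large gives
$$
\|K^*p_n\|\le\|R(\lambda_n+c,A)K\|\,(\|q_n\|+c),
$$
which is bounded by Assumption 4.1. ∎

## 5. Conclusion

For a bounded control operator, a stabilizing feedback admits an exponentially stable implementation, with inter-event times bounded above and away from zero, exactly when $r_\infty(0)>0$. This condition involves only the open-loop generator. The tolerable Lipschitz constants and decay rates are described by (1.2), which is exact in the sense of Corollary 2.11. For unbounded control operators satisfying Assumption 4.1, condition (1.2) remains sufficient and its high-frequency part remains necessary. We have not optimized the minimum inter-event time, and we have not considered output feedback.
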